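# The Sampling Horizon of Data-Driven Safety Control for Contracting Systems with Randomly Shifted Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An abstraction learned from trajectories of length $H$ comes with guarantees for $H$ steps, whereas safety has to hold forever. We ask how long the sampled trajectories must be. We consider unknown deterministic systems with $q$ inputs that contract at a known rate $\lambda$ on a bounded invariant set. They are observed through Lipschitz threshold sensors, whose thresholds are shifted once by a common random offset. Let $\kappa=\log q/\log(1/\lambda)$, and suppose that $\kappa>1$ is not an integer. We prove that the worst-case trajectory length needed to synthesise near-optimal infinite-horizon controllers for safety automata with $m$ states is a tower of exactly $\lfloor\kappa\rfloor-1$ exponentials in $\Theta(m)$. The amount of data needed is a tower with one more exponential. Uniform random exploration attains both bounds, in any state dimension and with one data set for all such specifications. The lower bounds hold for adaptive methods, already for a known linear plant with one unknown sensor.

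## 1 Introduction

Data-driven abstractions allow controllers to be synthesised for systems without a model; see [13] for a survey. Coppola, Peruffo and Mazo [1] build such an abstraction from input-output trajectories of length $H$, generated by random inputs. They obtain a probably approximately correct (PAC) guarantee that covers every controller for $H$ steps. Their main aim is to go beyond this sampling horizon, which is impossible without assumptions on the dynamics [2].

They do so in two cases. For Lipschitz invertible dynamics, the guarantee deteriorates by a factor that in general grows exponentially with the additional time. For contracting dynamics it holds forever, provided that all trajectories end up in a single output cell whatever the inputs are. This leaves open the case in which the inputs keep moving the state between cells, so that the controller has to keep working.

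In that case contraction alone is not enough. The recent inputs determine the state up to a small error, but they can also steer the state so close to a cell boundary that this error decides the output. A specification may force the controller to do so again and again.

**Contributions.** We shift the cell boundaries by one random offset, which may be arbitrarily small. We then determine the sampling horizon for safety specifications given by automata with $m$ states. It is governed by
$$\kappa=\frac{\log q}{\log(1/\lambda)},$$
where $q$ is the number of inputs and $\lambda$ is the contraction rate. With all other parameters fixed, the worst-case requirements are as follows.

| Range of $\kappa$ | Trajectory length | Amount of data |
|---|---|---|
| $1<\kappa<2$ | $\Theta(m)$ | $2^{\Theta(m)}$ |
| $2<\kappa<3$ | $2^{\Theta(m)}$ | $2^{2^{\Theta(m)}}$ |
| $k<\kappa<k+1$ | $k-1$ exponentials | $k$ exponentials |

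The upper bound (Theorem 1) competes with all output-feedback controllers, including those with infinite memory and full knowledge of the model. It needs no robustness margin. Its main ingredient is a packing inequality: an input sequence can stay exponentially close to the thresholds on at most $\kappa$ well-separated time scales at once. The lower bound (Theorem 2) shows that each additional scale can be made to cost one exponential.

**Related Work.** Incrementally stable switched systems have approximately bisimilar finite models [3]. Le Corronc, Girard and Gössler [4] use input words as abstract states, and our abstraction is a sampled version of theirs. Completeness results such as [5] concern specifications that can be enforced with a positive margin. For systems with additive noise of bounded density, [6] gives closed-loop PAC bounds that are composed over a finite horizon.

The idea of moving the thresholds comes from the study of piecewise contractions. For a fixed switching rule, periodic behaviour is known to be typical in dimension one [7], for affine maps on polyhedral partitions [8], and in the Baire sense for locally injective maps [9]. The argument of [8] relies on the closed loop having few itineraries. In synthesis all $q^n$ input words are available, and they are chosen after the offset has been drawn. The packing inequality is what handles this.

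We also use three classical devices: lasso-shaped witnesses from bounded model checking [10], the reuse of random trajectories to evaluate all policies [11], and nested counters [12].

**Organisation.** Section 2 fixes the model and Section 3 states the results. Section 4 introduces the abstraction and the packing inequality. Sections 5 and 6 prove the upper and lower bounds, and Section 7 discusses the hypotheses. The longer proofs are in the Appendix.

## 2 Notation and Preliminaries

We write $|w|$ for the length of a word, $v^\omega$ for the infinite repetition of $v$, and $u[s,t)=u_s\cdots u_{t-1}$. Let $\exp_0(x)=x$ and $\exp_{i+1}(x)=2^{\exp_i(x)}$.

### 2.1 Dynamical Models

We consider the system
$$x_{t+1}=f(x_t,u_t),\qquad y_t=h_\theta(x_t)=\big(\mathbf 1[g_i(x_t)\ge\theta]\big)_{i=1}^r,\qquad x_0\sim\mu. \tag{1}$$
The input set $\mathcal U$ has $q\ge2$ elements, and the output set is $\mathcal Y=\{0,1\}^r$. The measurable maps $f:\mathcal X\times\mathcal U\to\mathcal X$ and $g_i:\mathcal X\to\mathbb R$ and the distribution $\mu$ are unknown.

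The offset $\theta$ is uniform on $(0,1]$. It is drawn once, after $f$, $g_i$ and $\mu$ are fixed, and it is the same during sampling and operation. We write $f_w(x)$ for the state reached from $x$ under the input word $w$.

**Assumption 1.** There are known constants $\lambda\in(0,1)$ and $D\ge1$ such that
$$|g_i(f_w(x))-g_i(f_w(x'))|\le D\lambda^{|w|}$$
for all $i$, all words $w$ and all $x,x'\in\mathcal X$.

For example, let $\mathcal X$ be a bounded metric space on which every $f(\cdot,u)$ is a $\lambda$-contraction. Let the cell boundaries be the sets $\{\phi_i=\varrho\theta\}$, where the $\phi_i$ are $1$-Lipschitz and $\varrho>0$ is the amplitude of the shift. Then Assumption 1 holds with $g_i=\phi_i/\varrho$ and $D=\max(1,\operatorname{diam}\mathcal X/\varrho)$. This covers grid partitions.

### 2.2 Safety Specifications

A *safety automaton* $\mathcal A$ has a finite state set $E$, an initial state $e_0$, an absorbing state $\bot$, and an update $e_{t+1}=\delta(e_t,y_t,u_t)$. An infinite trajectory is *safe* if $e_t\neq\bot$ for all $t$. Invariance, dwell-time constraints and recurring tasks with deadlines can all be expressed in this way.

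A *controller* $C$ maps each history $y_0u_0\cdots y_t$ to an input $u_t$. Let $J_{\mathcal A}(C)$ be the $\mu$-probability that the closed-loop trajectory of (1) is safe, and let $J^*_{\mathcal A}=\sup_C J_{\mathcal A}(C)$. Both quantities refer to the offset that was drawn.

## 3 Problem Statement and Main Results

As in [1], *random exploration* collects $N$ independent $H$-behaviours $y_0u_0\cdots u_{H-1}y_H$, with $x_0\sim\mu$ and uniformly random inputs. We ask which $H$ and $N$ allow us to find a controller whose value is close to $J^*_{\mathcal A}$.

**Theorem 1 (Upper bound).** *Let Assumption 1 hold, and let $k\ge1$ be an integer with $\kappa<k+1$. Let $m\geq1$ and $\epsilon,\beta\in(0,1)$. There are explicit numbers*
$$H\le\exp_{k-1}(\Gamma m),\qquad N\le\epsilon^{-2}\exp_k(\Gamma m),\qquad\text{where }\Gamma=(2rD/\beta)^{c_0}$$
*and $c_0$ depends only on $q,\lambda,k$, with the following property. With probability at least $1-\beta$ over the offset and the random exploration, simultaneously for all safety automata $\mathcal A$ with at most $m$ states, the procedure of Section 5 returns a finite-memory controller $\hat C$ and a number $\hat J$ such that*
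$$\hat J-\epsilon/2\ \le\ J_{\mathcal A}(\hat C)\ \le\ J^*_{\mathcal A}\ \le\ \hat J+\epsilon/2 .$$

**Theorem 2 (Lower bound).** *Fix $q$, $\lambda$ and an integer $k\ge1$ with $\kappa>k$. There are constants $D,c>0$ and a linear $\lambda$-contracting plant with $q$ inputs, on a compact invariant subset of $\mathbb R^{\lfloor\kappa\rfloor+1}$ and with initial state $0$, for which the following holds.*

*For every sufficiently large $m$ there are a safety automaton $\mathcal A$ with at most $m$ states and a finite family of Lipschitz sensors $g$. Each sensor satisfies Assumption 1 with $r=1$, and gives $J^*_{\mathcal A}=1$ for every $\theta$. Consider any adaptive randomised procedure that either*

*(a) runs any number of experiments from the initial state, each of length at most $\exp_{k-1}(cm)$, or*

*(b) observes at most $\exp_k(cm)$ outputs, at states of its choice.*

*If the sensor is drawn uniformly from the family, then for every $\theta$ the controller returned by the procedure is safe with probability at most $1/10$. This holds even if the procedure knows $f$, $\theta$ and $\mathcal A$.*

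Averaging over $\theta$ shows that such a procedure fails with probability at least $9/10$ on some fixed sensor. For non-integer $\kappa>1$, both theorems apply with $k=\lfloor\kappa\rfloor$. They then match up to the constant multiplying $m$.

## 4 Data-driven Abstractions

Throughout Sections 4 and 5 we work under the hypotheses of Theorem 1. Put
$$R=\Big\lceil\frac{6(k+1)}{k+1-\kappa}\Big\rceil,\qquad\eta=\frac1R .$$
Let $a_1$ be the least positive integer $a$ such that
$$(a+1)^{4/a}\le\lambda^{-\eta}\qquad\text{and}\qquad\frac{8rD\lambda^{\eta a/2}}{1-\lambda^{\eta/2}}\le\frac\beta2. \tag{2}$$
Both inequalities then hold for all $a\ge a_1$. Define the *scales* $[a_j,b_j]$ by
$$b_j=3Rm\,q^{a_j},\qquad a_{j+1}=(k+4)R\,b_j\qquad(1\le j\le k),$$
together with $b_0=0$ and $b_{k+1}=a_{k+1}$. Finally, set
$$\ell=a_{k+1},\qquad P=b_k,\qquad K=(k+2)P,\qquad H=2\ell .$$
For $1\le j\le k+1$ these choices give
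$$4b_{j-1}\le\eta a_j,\qquad b_1+\dots+b_j\le2b_j,\qquad K+2P=\eta\ell. \tag{3}$$

### 4.1 Constructing the Abstraction

**Definition 1 (Table abstraction).** A *table* is a map $\tau:\mathcal U^\ell\to\mathcal Y$ with $\tau(w)\in h_\theta(f_w(\mathcal X))$ for every $w$. Given a table and an automaton, the *abstraction* has nodes $(w,e)\in\mathcal U^\ell\times E$. The input $u$ leads from $(w,e)$ to $(w',\delta(e,\tau(w),u))$, where $w'$ is $wu$ without its first letter.

A table can be read from the data: take the output at time $\ell$ of any sampled trajectory whose inputs begin with $w$. Its predictions can be wrong only in the following situation.

**Definition 2 (Critical words).** Let
$$I(w)=\bigcup_{i=1}^r\Big[\inf_{\mathcal X}g_i\circ f_w,\ \sup_{\mathcal X}g_i\circ f_w\Big].$$
The word $w$ is *critical* if $\theta\in I(w)$.

The set $I(w)$ is a union of $r$ intervals, each of length at most $D\lambda^{|w|}$. Since $f_{vw}(\mathcal X)\subseteq f_w(\mathcal X)$, every suffix of a critical word is critical. If $w$ is not critical, then $h_\theta\circ f_w$ is constant.

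The *node* of a trajectory at time $t\ge\ell$ is $\xi_t=(u[t-\ell,t),e_t)$. We call the time $t\ge\ell$ *critical* if $u[t-\ell,t)$ is critical. If $t$ is not critical, the step from $\xi_t$ to $\xi_{t+1}$ agrees with the abstraction.

### 4.2 A Packing Inequality

When $\kappa>1$, critical words of every length may exist for every offset, so we cannot hope to exclude them. We limit how they can overlap instead. The intuition is that a word of length $n$ carries $n\log q$ units of information, and a critical word spends $n\log(1/\lambda)$ of them on matching $\theta$.

For $0\le j\le k+1$, let $\Delta_j$ be the power of $2$ in $(\lambda^{b_j}/2,\lambda^{b_j}]$. Let $Q_j$ be the dyadic interval $(i\Delta_j,(i+1)\Delta_j]$ that contains $\theta$. These intervals are nested, and $Q_0=(0,1]$.

For $j\ge1$, a *$j$-tile* is a word $w$ with $a_j\le|w|\le b_j$ and $I(w)\cap Q_j\neq\emptyset$. Every critical word with length in $[a_j,b_j]$ is a $j$-tile. Let $\operatorname{cov}_j(w)$ be the largest total length of a family of disjoint occurrences of $j$-tiles in $w$. Put
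$$W_j(w)=\lambda^{-\operatorname{cov}_1(w)-\dots-\operatorname{cov}_j(w)},\qquad Z_j(n)=\sum_{|w|=n}W_j(w),$$
with $W_0=1$. The weight $W_j$ depends on $\theta$ only through $Q_j$.

**Definition 3 (Good offset).** The offset $\theta$ is *good* if the following two conditions hold.

(G1) For all $1\le j\le k+1$ and $a_j\le n\le b_j$,
$$\sum_{j\text{-tiles }w,\ |w|=n}W_{j-1}(w)\le\lambda^{(1-\eta)n}Z_{j-1}(n).$$

(G2) No word of length $K$ that has a period of at most $P$ is critical.

This definition does not refer to any particular automaton or controller. The next two lemmas are proved in the Appendix.

**Lemma 1.** *The offset is good with probability at least $1-\beta/2$.*

**Lemma 2 (Packing).** *If $\theta$ is good, then every input word $w$ satisfies*
$$\sum_{j=1}^{k+1}\operatorname{cov}_j(w)\le\big(\kappa+3(k+1)\eta\big)\,|w| .$$

## 5 Beyond the Sampling Horizon

In Sections 5.1 and 5.2 we fix a good offset, a table, and an automaton with at most $m$ states.

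### 5.1 Long Critical Words Contain Safe Loops

**Definition 4 (Loop).** A trajectory *closes a loop* at time $s$ if $e_s\neq\bot$ and there are $a,p\ge1$ with $a+p\le\min(s,P)$ such that, for $\sigma=s-p-a$:

- $u[\sigma,\sigma+a)=u[s-a,s)$ and $e_{s-p}=e_s$;
- none of the words $u[\sigma,\sigma+n)$ with $a\le n<a+p$ is critical.

**Lemma 3.** *Suppose that a trajectory closes a loop at time $s$, and that from then on its last $p$ inputs are repeated forever. The resulting trajectory is safe and has no critical time $t\ge s$.*

*Proof.* The word $u[\sigma,s)$ begins and ends with the same $a$ letters. By induction on $l\ge0$, the input history at time $s+lp+i$, where $0\le i<p$, therefore ends with $u[\sigma,\sigma+a+i)$. This word is not critical and is shorter than $\ell$. So the time is not critical, and the output equals $y_{s-p+i}$.

The pairs $(y_t,u_t)$ are thus $p$-periodic from time $s-p$ on. Hence $e_{s+lp}=e_s\ne\bot$ for every $l$. Since $\bot$ is absorbing, it is never reached. ∎

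The next proposition says that before the table can make an error, the controller has had an opportunity to become safe forever.

**Proposition 1.** *If $t$ is a critical time of a trajectory and $e_t\ne\bot$, then the trajectory closes a loop at some time $s\in[t-\ell,\,t-K]$.*

*Proof.* The word $w=u[t-\ell,t)$ is a $(k+1)$-tile, so $\operatorname{cov}_{k+1}(w)=\ell$. Since $\kappa\le k+1-6(k+1)\eta$, Lemma 2 gives
$$\sum_{j=1}^{k}\operatorname{cov}_j(w)\le\big(k-3(k+1)\eta\big)\ell .$$
Hence $\operatorname{cov}_j(w)\le(1-3\eta)\ell$ for some $j\le k$. Write $a=a_j$ and $b=b_j$, so that $b\le P$.

Call a time $\sigma\in[t-\ell,t-\eta\ell)$ *blocked* if $u[\sigma,\sigma+n)$ is critical for some $n\in[a,b]$. By (3), such an occurrence lies inside $w$. Select one at the first blocked time, then one at the first blocked time not yet covered, and so on. The selected occurrences are disjoint $j$-tiles and cover every blocked time. So at most $(1-3\eta)\ell$ times are blocked, and at least $2\eta\ell$ times in $[t-\ell,t-\eta\ell)$ are unblocked.

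Let $L=2Rmq^a$, which is at most $\ell$. Cover $[t-\ell,t)$ by at most $2\ell/L$ intervals of $L$ consecutive times. One of them contains at least $\eta L=2mq^a$ unblocked times. The pair $(u[\sigma,\sigma+a),e_{\sigma+a})$ takes at most $mq^a$ values. It therefore agrees at two unblocked times $\sigma$ and $\sigma+p$ with $0<p<L$.

Put $s=\sigma+p+a$. Then $a+p\le a+L\le b$ and $s\le t-\eta\ell+P\le t-K$. Also $e_s\ne\bot$, because $s\le t$. Since $\sigma$ is unblocked, Definition 4 is satisfied. ∎

### 5.2 Reduction to a Finite Horizon

The data do not reveal which words are critical, so loops cannot be recognised directly. We use a substitute that depends only on the table.

A node is *viable* if some infinite input sequence, applied from it in the abstraction, avoids $\bot$. It is *parkable* if this can be done with a sequence $v^\omega$ where $|v|\le P$.

**Definition 5 (Accepted behaviour).** Take an $H$-behaviour and an infinite continuation $u_H,u_{H+1},\dots$ of its inputs. For $\ell\le t\le H$, let $\hat\xi_t$ be the node of the behaviour. For $t>H$, compute $\hat\xi_t$ from $\hat\xi_H$ in the abstraction. The continuation is *prudent* if:

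- no $\hat\xi_t$ has automaton state $\bot$;
- from the first time $s\ge\ell$ at which $\hat\xi_s$ is parkable, if there is one, the inputs are periodic with period at most $P$.

The behaviour is *accepted* if it has a prudent continuation.

Acceptance can be decided by a finite search. If one of $\hat\xi_\ell,\dots,\hat\xi_H$ is parkable, there are only finitely many periodic continuations to test. Otherwise the behaviour is accepted exactly when $\hat\xi_H$ is viable. In that case, follow a fixed memoryless choice of viable successors, and switch to a safe periodic input if a parkable node is met. In both cases the prudent continuation found is eventually periodic.

**Proposition 2 (Exact reduction).**

*(i) If the plant produces an accepted $H$-behaviour and then receives a prudent continuation, its infinite trajectory is safe.*

*(ii) For every controller $C$ there is a controller $C'$ such that every initial state that is safe under $C$ produces an accepted $H$-behaviour under $C'$.*

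*Proof.* (i) Suppose that there is a critical time $t\ge H$, and take the first one. The true nodes equal the predicted nodes up to time $t$, so $e_t\neq\bot$. By Proposition 1, the trajectory closes a loop at a time $s$ with $\ell\le s\le t-K$.

By Lemma 3, repeating this loop would give a safe trajectory that agrees with the abstraction from time $s$ on. So $\hat\xi_s$ is parkable. By prudence, $u[t-K,t)$ has period at most $P$, and by (G2) it is not critical. But it is a suffix of the critical word $u[t-\ell,t)$, which is a contradiction.

Hence no time $t\ge H$ is critical. The true and predicted nodes agree forever, and the trajectory is safe.

(ii) Let $C'$ follow $C$ until the first time $s$ at which either

(a) the trajectory closes a loop, or

(b) $s\ge\ell$ and $\xi_s$ is parkable.

From then on, $C'$ repeats the corresponding word, with priority given to (a). Both conditions are functions of the observed history, so $C'$ is a controller. Fix an initial state that is safe under $C$, and consider its trajectory under $C'$.

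Suppose that this trajectory has a first critical time $t$. We claim that $e_t\ne\bot$. If no switch has occurred before $t$, this follows from safety under $C$. After a switch of type (a), it follows from Lemma 3. After a switch of type (b), it holds because the nodes from time $s$ to time $t$ follow the abstraction.

By Proposition 1, a loop is closed by time $t-K$, so the switch has occurred by then. Thus $u[t-K,t)$ has period at most $P$, and (G2) again gives a contradiction.

The trajectory therefore has no critical time, and it follows the abstraction from time $\ell$ on. The same three cases now show that it is safe. No parkable node occurs before the switch, and the inputs are periodic after it. So the trajectory's own inputs form a prudent continuation of its $H$-behaviour. ∎

**Remark 1.** Proposition 2 also extends the guarantee of [1, Section 4.1]. That guarantee states that, with high confidence and outside a set of initial states of measure $\bar\epsilon$, every $H$-behaviour of the plant belongs to their abstraction. Suppose that a controller admits only accepted $H$-behaviours in that abstraction. By (i), its prudent extension is safe forever with probability at least $1-\bar\epsilon$. No correction factor is needed.

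### 5.3 Proof of Theorem 1

There are $M=q^H2^{r(H+1)}$ words of the form $\gamma=y_0u_0\cdots y_H$. Let $\pi(\gamma)$ be the $\mu$-probability that the inputs of $\gamma$ produce its outputs. A sampled behaviour equals $\gamma$ with probability $q^{-H}\pi(\gamma)$. Let $\hat\pi(\gamma)$ be $q^H$ times the empirical frequency of $\gamma$, and take
$$N=\big\lceil2M^2\epsilon^{-2}\ln(4M/\beta)\big\rceil .$$

For each $\theta$, Hoeffding's inequality and a union bound show that, with probability at least $1-\beta/2$, all frequencies are within $\epsilon/(2M)$ of their means. By Lemma 1, this event holds together with goodness of $\theta$ with probability at least $1-\beta$. Assume both.

Every input word of length $H$ then has frequency at least $q^{-H}(1-\epsilon/2)>0$. So the data provide a table.

Given $\mathcal A$ and a controller $C$, let $V(C)$ be the sum of $\pi(\gamma)$ over the accepted $\gamma$ that are consistent with $C$. This is the probability that $C$ produces an accepted behaviour. Define $\hat V(C)$ in the same way from $\hat\pi$. At most $2^{r(H+1)}$ words are consistent with $C$, so
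$$|\hat V(C)-V(C)|\le\epsilon/2\qquad\text{for all $C$ and all $\mathcal A$.}$$

The procedure maximises $\hat V$ by backward induction on the tree of histories, and reports the maximum as $\hat J$. The controller $\hat C$ follows the maximiser for $H$ steps. If the behaviour is accepted, it then applies an eventually periodic prudent continuation, and otherwise a constant input. This requires only finite memory.

By Proposition 2(i),
$$J_{\mathcal A}(\hat C)\ge V(\hat C)\ge\hat J-\epsilon/2 .$$
By Proposition 2(ii), every controller $C$ satisfies
$$J_{\mathcal A}(C)\le V(C')\le\hat J+\epsilon/2 .$$

It remains to bound $H$ and $N$. Below, implied constants depend only on $q,\lambda,k$. We use the inequality $n\exp_i(x)\le\exp_i(nx)$, valid for integers $n\ge1$ and reals $x\ge1$.

By (2), $a_1=O(\log(2rD/\beta))$. Hence
$$a_2=3(k+4)R^2q^{a_1}m\le(2rD/\beta)^{O(1)}m .$$
For $j\ge2$ we have $a_{j+1}\le a_2q^{a_j}\le2^{qa_j}$. It follows that $H\le\exp_{k-1}(2q^{k-1}a_2)$. Finally, $\log_2(\epsilon^2N)=O(rH/\beta)$. Both claimed bounds follow for a suitable $c_0$. ∎

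**Corollary 1.** *Under Assumption 1, for almost every offset and every safety automaton, $J^*_{\mathcal A}$ is attained by a finite-memory controller.*

*Proof.* For each $m$, Lemma 1 shows that almost every $\theta$ is good for some $\beta\in\{1/2,1/3,\dots\}$. Choose any table, maximise $V$ over the finitely many $H$-step controllers, and apply Proposition 2. ∎

## 6 A Linear System That Needs the Full Horizon

We now prove Theorem 2, so assume that $\kappa>k$. We split the input into $k$ tracks. On each track the controller must spell out digits of $\theta$, which exposes a very small term in the sensor. On the first $k-1$ tracks this term checks a counter, and each counter sets the clock of the next track. On the last track it checks a password.

**The plant.** Let $\mathcal U=\{0,\dots,q-1\}$ and $n_x=\lfloor\kappa\rfloor+1$, so that $q\lambda^{n_x}<1$. Let $S$ be the cyclic shift of coordinates in $\mathbb R^{n_x}$, and let $\mathbf e$ be the first unit vector. The plant
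$$x_{t+1}=\lambda Sx_t+u_t\mathbf e,\qquad x_0=0,$$
is a $\lambda$-contraction in the maximum norm.

An infinite input past $\omega=(\omega_0,\omega_1,\dots)$, listed from the most recent input backwards, gives the state $\Phi(\omega)=\sum_i\omega_i\lambda^iS^i\mathbf e$. Let $\mathcal X$ be the image of $\Phi$, which is compact and invariant. If two pasts first differ at index $i$, the coordinate in direction $S^i\mathbf e$ shows that
$$\|\Phi(\omega)-\Phi(\omega')\|_\infty\ge\lambda^i\,\frac{1-q\lambda^{n_x}}{1-\lambda^{n_x}} . \tag{4}$$
We may therefore identify states with pasts. The initial state is the all-zero past.

**Frames.** A *frame* consists of a payload of $G$ inputs followed by the trailer $01^{2k}$. Its length is $F=G+2k+1$. Put $B=\lceil2\lambda^{-F}\rceil$. Since $q\lambda^k>1$, we can fix $G$ so large that $q^G\ge(4B)^k$ and $\lambda^{-F}\ge2$.

Fix a surjection from payloads onto $(\{0,\dots,B-1\}\times\{0,1\}\times\{0,1\})^k$ that sends $0^G$ to zero. A frame thus carries a *digit*, a *bit* and a *mark* on each of $k$ tracks.

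Define $\alpha\in(0,1]$ by $\lambda^{F\alpha}=1/2$, and put
$$n_1=\lfloor m/(3q^F)\rfloor,\qquad d_i=\lfloor\alpha n_i\rfloor,\qquad n_{i+1}=n_i2^{d_i}.$$
For large $m$, the numbers $\nu_i=\alpha n_i/2$ satisfy $d_i\ge\nu_i\ge1$, and hence $\nu_{i+1}\ge2^{\nu_i}$. So there is a constant $c>0$, independent of $m$, such that
$$n_k\ge2\exp_{k-1}(cm). \tag{5}$$

**The sensors.** A *password* is a word $z\in\{0,1\}^{n_k}$ whose first letter is $1$. Given a past, cut it backwards into blocks of length $F$ and decode their payloads. Number the blocks $1,2,\dots$, starting from the most recent. Let
$$A_i=\sum_{l=1}^{n_i}(\text{digit of block $l$ on track $i$})\,B^{-l}.$$
Define $\chi_i\in\{0,1\}$ as follows.

- For $i<k$, let $\zeta$ and $\zeta'$ be the binary numbers formed by the track-$i$ bits of blocks $1,\dots,d_i$ and of blocks $n_i+1,\dots,n_i+d_i$, respectively. Then $\chi_i=1$ exactly when $\zeta\equiv\zeta'+1\pmod{2^{d_i}}$ and, if $\zeta=0$, block $1$ is marked on track $i+1$.
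- $\chi_k=1$ exactly when the track-$k$ bits of blocks $n_k,\dots,1$ spell $z$.

We now define the sensor $g_z$. If the past ends in $01^j$ with $1\le j\le2k$, complete the trailer by appending $1^{2k-j}$. Evaluate $A_i$ and $\chi_i$ on the result, and set
$$g_z=\begin{cases}A_i&\text{if }j=2i-1,\\ A_i+B^{-n_i}\chi_i&\text{if }j=2i.\end{cases}$$
For all other pasts set $g_z=0$. Let $g_\varnothing$ be the sensor obtained by replacing $\chi_k$ with $0$.

**The specification.** Number the frames of a trajectory $1,2,\dots$, starting at time $0$. The automaton requires the following.

1. Every frame ends with the trailer.
2. Frames $n_1,2n_1,\dots$ are marked on track $1$.
3. In a frame marked on track $i$, the outputs following the trailer prefixes $01^{2i-1}$ and $01^{2i}$ are $0$ and $1$, respectively.

It suffices to store the frame number modulo $n_1$ and the inputs of the current frame, keeping a completed frame for one more step. This takes at most $2q^Fn_1+1\le m$ states.

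The following lemma is proved in the Appendix.

**Lemma 4.** *Every $g_z$, and also $g_\varnothing$, is Lipschitz and satisfies Assumption 1 with $D=2\lambda^{-F}$. For every $z$ and every $\theta\in(0,1]$, some input sequence is safe under $g_z$. In every such sequence, the track-$k$ bits of the first $n_k$ frames spell $z$.*

*Proof of Theorem 2.* By Lemma 4, $J^*_{\mathcal A}=1$ for every sensor $g_z$. Say that a state *exposes* $z$ if $g_z\ne g_\varnothing$ at that state. Each state exposes at most one password.

A state reached from $0$ within $F(n_k-2)$ steps exposes no password. Indeed, block $n_k$ then lies in the all-zero past, whereas every password begins with $1$.

Fix $\theta$ and the random choices of the procedure. Run the procedure against $g_\varnothing$, and then run the controller it returns for $Fn_k$ steps. By (5), the experiments expose no password in case (a), and at most $2^{n_k/2}$ passwords in case (b). The run of the controller exposes at most $2F$ more.

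For every other password $z$, all these observations are unchanged under $g_z$. The controller therefore applies the same first $n_k$ frames. By Lemma 4, it can be safe for at most one such $z$. The fraction of passwords for which it is safe is thus at most
$$\frac{2^{n_k/2}+2F+1}{2^{n_k-1}},$$
which is below $1/10$ for large $m$. Averaging over the random choices of the procedure completes the proof. ∎

## 7 Discussion and Concluding Remarks

For contracting systems with randomly shifted thresholds, finitely many finite trajectories determine infinite-horizon safety control to any prescribed accuracy. The number of exponentials in the horizon is fixed by $\kappa$. For $\kappa<1$ the horizon need not depend on $m$ at all: with probability at least $1-rD(q\lambda)^n$ no word of length $n$ is critical, and a table on words of that length is exact. The linear example of [1] has $q=3$ and $\lambda\approx0.56$, so $\kappa\approx1.9$ and our horizon is linear in $m$.

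The random offset cannot be dropped from Theorem 1. For a fixed $\theta$, take $x_{t+1}=\lambda x_t$ on $[0,1]$ with $x_0=1$. The sensors $\theta+x$ and $\theta+x-\lambda^H$ give the same outputs up to time $H$. Yet the specification "the output is always $1$" has value $1$ for the first sensor and $0$ for the second.

When $\kappa>1$, safety also cannot be replaced by reachability without a deadline. Use the construction of Section 6 with $k=1$ and arbitrary $n_1$, and ask that some trailer produce the outputs $0,1$. The size of this specification does not depend on $n_1$. It can be met under $g_z$ but not under $g_\varnothing$, and these sensors agree for $F(n_1-2)$ steps.

Our bounds describe the worst case and are not practical sample sizes. The exponent $c_0$ has not been optimised, and it grows as $\kappa$ approaches $k+1$. The lower bound uses purpose-built sensors, so better bounds may hold for linear plants with grid partitions. For integer $\kappa\ge2$ the two theorems leave a gap of one exponential, and for $\kappa=1$ we prove only the upper bound. Systems with noise are not covered.

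## Appendix

**Proof of Lemma 1.** Fix $j$ and a word $w$ of length $n\in[a_j,b_j]$. Conditionally on $Q_{j-1}$, the offset is uniform on an interval of length $\Delta_{j-1}>\lambda^{b_{j-1}}/2$. If $w$ is a $j$-tile, then $\theta$ lies within distance $\Delta_j\le\lambda^n$ of $I(w)$. Therefore
$$\Pr(w\text{ is a $j$-tile}\mid Q_{j-1})\le\frac{r(D+2)\lambda^n}{\Delta_{j-1}}\le6rD\lambda^{n-b_{j-1}} .$$

The weights $W_{j-1}$ are determined by $Q_{j-1}$. By the conditional Markov inequality and (3), condition (G1) fails at $(j,n)$ with probability at most
$$6rD\lambda^{\eta n-b_{j-1}}\le6rD\lambda^{\eta n/2}.$$
The scales are disjoint, so these probabilities sum to at most $6rD\lambda^{\eta a_1/2}/(1-\lambda^{\eta/2})$.

There are at most $2q^P$ words of length $K$ with a period of at most $P$. Each is critical with probability at most $rD\lambda^K$. Since $q=\lambda^{-\kappa}$ and $\kappa<k+1$, condition (G2) fails with probability at most
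$$2rD\lambda^{P}\le2rD\lambda^{\eta a_1/2}.$$
The lemma now follows from (2). ∎

**Proof of Lemma 2.** Put $\rho_j=\lambda^{-\kappa-3j\eta}$. We prove by induction on $j$ that
$$Z_j(n)\le\rho_j^{\,n}\qquad\text{for all }n\ge0 .$$
The lemma follows because $W_{k+1}(w)\le Z_{k+1}(|w|)$. For $j=0$, both sides equal $q^n$.

Let $j\ge1$ and $|w|=n$. Choose a family of disjoint $j$-tiles that attains $\operatorname{cov}_j(w)$, and let $\nu\le n/a_j$ be its size. Call the positions of these tiles the *layout* of $w$. Cutting at their endpoints divides $w$ into tiles and gaps.

There are at most $2\nu$ cuts. For each $i<j$, a cut destroys at most one member of an optimal family of $i$-tiles. By (3), the total coverage lost at the scales below $j$ is therefore at most
$$2\nu(b_1+\dots+b_{j-1})\le4\nu b_{j-1}\le\eta n .$$
Consequently,
$$W_j(w)\le\lambda^{-\eta n}\prod_{\text{gaps }v}W_{j-1}(v)\prod_{\text{tiles }v}\lambda^{-|v|}W_{j-1}(v).$$

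Fix a layout, and sum the right-hand side over all ways of filling its gaps with words and its tile positions with $j$-tiles. By induction, a gap of length $n'$ contributes at most $\rho_{j-1}^{n'}$. By (G1) and induction, a tile position of length $n'$ contributes at most $\lambda^{-\eta n'}\rho_{j-1}^{n'}$. So the words with this layout have total weight at most $\lambda^{-2\eta n}\rho_{j-1}^{n}$.

It remains to count layouts. If $n<a_j$, there is only the empty layout. Otherwise, split the $n$ positions into at most $2n/a_j$ intervals of length at most $a_j$. Each interval contains at most one first position and at most one last position of a tile, and these positions determine the layout. By (2), the number of layouts is at most
$$(a_j+1)^{4n/a_j}\le\lambda^{-\eta n}.$$
Thus $Z_j(n)\le\lambda^{-3\eta n}\rho_{j-1}^n=\rho_j^n$. ∎

**Proof of Lemma 4.**

*Regularity.* The sensors take values in $[0,1]$. Consider two pasts that share their last $n$ inputs. We show that the sensor values differ by at most $2\lambda^{n-F}$. For $n<F$ this is trivial.

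For $n\ge F$, the same case of the definition applies to both pasts. If they end in a trailer prefix, then after completion they share at least $l=\lfloor n/F\rfloor$ blocks. The values of $A_i$ differ by at most $B^{-l}\le\lambda^{Fl}$. The values of $\chi_i$ can differ only if $l<(1+\alpha)n_i$, and in that case
$$B^{-n_i}\le\lambda^{F(1+\alpha)n_i}\le\lambda^{Fl}.$$
So the sensor values differ by at most $2\lambda^{Fl}\le2\lambda^{n-F}$. This is Assumption 1. Together with (4), it gives a Lipschitz constant that is independent of $m$ and $z$.

*A safe input sequence.* Mark track $i$ exactly in the frames $n_i,2n_i,\dots$. In the $l$-th group of $n_i$ frames, choose the track-$i$ digits so that at the end of the group
$$A_i=\big(\lceil\theta B^{n_i}\rceil-1\big)B^{-n_i}.$$
Then $A_i<\theta\le A_i+B^{-n_i}$.

For $i<k$, write $l\bmod2^{d_i}$ in the track-$i$ bits of the last $d_i$ frames of the group. For $i=k$, write $z$ in the bits of each group. The all-zero past supplies the counter value $0$ before the first group. The counter on track $i$ returns to $0$ exactly at the multiples of $n_{i+1}$, which are marked on track $i+1$. Hence $\chi_i=1$ in every frame marked on track $i$, and the required outputs are $0$ and $1$.

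*The password is forced.* In a safe trajectory, requirement 3 implies that $\chi_i=1$ in every frame marked on track $i$. Otherwise the two outputs would be equal.

We show by induction on $i$ that all multiples of $n_i$ are marked on track $i$. For $i=1$ this is requirement 2. Suppose that it holds for some $i<k$. Starting from the all-zero past, the condition $\chi_i=1$ forces the counter at frame $ln_i$ to equal $l\bmod2^{d_i}$. The counter is therefore zero at every multiple of $n_{i+1}$, which forces a mark on track $i+1$.

In particular, frame $n_k$ is marked on track $k$. So $\chi_k=1$ there, and the track-$k$ bits of the first $n_k$ frames spell $z$. ∎
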